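\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\renewcommand{\d}{\mathrm d}
\numberwithin{equation}{section}

\title{A short coupling proof of the Markov approximation\\ of Hawkes jump-diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khabou and Talbi showed that, on a finite horizon, a Hawkes jump-diffusion can be approximated in expected uniform distance by a component of a finite-dimensional Markov jump-diffusion. We give a short proof, based on the fact that solutions with close kernels and the same noise are equal with high probability. We assume that the drift, volatility and jump-rate function are Lipschitz, that the baseline intensity and jump coefficients are bounded, and that the kernel and marks are integrable. For the Markov property, the coefficients are deterministic. No stability condition is needed.
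\end{abstract}

\section{Introduction and preliminary results}

\subsection{Introduction}

Price shocks, neuronal spikes and cyberattacks tend to arrive in clusters. The point process of Hawkes \cite{H} models this by letting each event act on the future jump rate through a kernel $\phi$. A Hawkes jump-diffusion is a diffusion that jumps at these events, and whose position may in turn affect their rate.

If $\phi$ is a sum of exponentials, finitely many extra variables record all the relevant history, and dynamic programming becomes available. One therefore wants to replace a general kernel by such a sum. Duarte, L\"ocherbach and Ost \cite{DLO} used this idea for Hawkes processes, with Erlang kernels. Khabou and Talbi \cite[Theorem 3.1]{KT} justified it for Hawkes jump-diffusions. Related results have since been obtained by Bielecki, Mastrolia and Yan \cite{BMY}, who treat controlled kernels using Volterra resolvents under well-posedness and moment hypotheses, and by Acero, Plank and Zhang \cite{APZ} for market making with completely monotone kernels.

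The difficulty in \cite{KT} is a feedback loop: an error in the intensity creates an error in the state, which changes the intensity again. The proof there constructs solutions by a contraction on short intervals, bounds the intensity and its error by a resolvent inequality, and closes the loop by a recursion over a subdivision of $[0,T]$.

Here we avoid the loop, because it does not start until the two systems disagree about a jump. Up to that time their states are equal, and their intensities differ only through the kernel. Fubini's theorem then shows that a disagreement has probability $O(\|\phi-\tilde\phi\|_1)$. If one occurs, we bound the difference of the jump parts crudely, by an integrable random variable that is the same for all the approximating kernels. This variable comes from a finite list of candidate jumps, which also yields existence and uniqueness. Gr\"onwall's lemma is used once, for the drift and the Brownian term.

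The hypotheses that served to control the loop can then be dropped. We need no stability condition, no continuity of the baseline intensity or of the jump coefficients, and no bound on the kernel. The jump rate may be unbounded even when the jump coefficients depend on the state. Under the hypotheses of \cite{KT}, a few more lines also recover the linear error bound of that paper.

The ingredients are classical. Poisson embedding, iteration and coupling for Hawkes processes are those of Br\'emaud and Massouli\'e \cite{BM}, and the construction by generations goes back to Hawkes and Oakes \cite{HO}. Exponential weights and domination by a linear Hawkes process are also used in \cite{BMY}. Total variation bounds in terms of compensators go back to Brown \cite{B} and Kabanov, Liptser and Shiryaev \cite{KLS}. Li, Wang and Xi \cite[Lemma 2.3]{LWX} use the first unmatched jump to compare two initial intensities for one exponential kernel. Finally, Khabou and Talbi observe in a simulation \cite[Figure 2]{KT} that a good approximation selects the same Poisson points as the original process. Our contribution is to turn this observation into a proof of their theorem.

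The rest of this section sets up the model. Section \ref{sec:continuity} compares two kernels, and Section \ref{sec:main} deduces the approximation theorem. The supporting proofs are in Section \ref{sec:proofs}. Appendix \ref{sec:rate} proves the linear bound, which the approximation theorem does not use.

\medskip
\noindent\textbf{Notations.} We fix $T>0$. A \emph{kernel} is a Borel function $\phi:[0,T]\to\R$ with $\|\phi\|_1:=\int_0^T|\phi(t)|\,\d t<\infty$. We write $\|\cdot\|_\infty$ for the supremum norm, and we set $0\cdot\infty=0$.

\subsection{Preliminary results}

Let $m$ be a probability measure on $\R$, and let $Y$ have law $m$. Let $W$ be a Brownian motion and $\Pi$ an independent Poisson measure on $(0,T]\times(0,\infty)\times\R$ with intensity $\d s\,\d\theta\,m(\d y)$. Their augmented filtration is $(\mathcal F_t)$. The symbol $\int_I\cdots\,\d\Pi$ denotes the sum over the points $(s,\theta,y)$ of $\Pi$ with $s\in I$. Given a kernel $\phi$ and $x_0\in\R$, we consider
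\begin{equation}\label{eq:SDE}
\begin{cases}
\displaystyle X_t=x_0+\int_0^t\mu(s,X_s)\,\d s+\int_0^t\sigma(s,X_s)\,\d W_s+\int_{(0,t]}y\,\gamma(s,X_{s-})\one_{\theta\le\lambda_s}\,\d\Pi,\\[3mm]
\displaystyle \lambda_t=\lambda_\infty(t,X_{t-})+\psi\Big(\int_{(0,t)}\phi(t-s)\,b(y)\,\nu(s,X_{s-})\one_{\theta\le\lambda_s}\,\d\Pi\Big).
\end{cases}
\end{equation}
A point $(s,\theta,y)$ is \emph{accepted} if $\theta\le\lambda_s$. As usual, a solution has $X$ c\`adl\`ag and adapted, $\lambda$ predictable, and almost surely finitely many accepted points. The coefficients may be random, with $\mu,\sigma$ progressively measurable and $\lambda_\infty,\gamma,\nu$ predictable, all jointly with $x$.

\begin{Assumption}\label{ass}
The coefficients $\mu$ and $\sigma$ are $K$-Lipschitz in $x$, and $\E\int_0^T(\mu^2+\sigma^2)(t,0)\,\d t<\infty$. The coefficients $\lambda_\infty\ge0$ and $\gamma$ are bounded, and $|\nu|\le1$. The function $\psi:\R\to\R_+$ is $L$-Lipschitz. Both $\E|Y|$ and $\bar b:=\E|b(Y)|$ are finite.
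\end{Assumption}

These conditions are contained in Assumptions 1.1 and 1.2 of \cite{KT}. We set $c:=\|\lambda_\infty\|_\infty+\psi(0)$.

We use three textbook facts from stochastic calculus \cite{IW,P,RY}.
\begin{itemize}
\item The equation $\d X=\mu(t,X)\,\d t+\sigma(t,X)\,\d W$ has a pathwise unique strong solution from any stopping time $\tau$ and any $\mathcal F_\tau$-measurable initial value.
\item (Davis' inequality.) There is a universal constant $C_D$ such that $\E\sup_{s\le t}|M_s|\le C_D\,\E\langle M\rangle_t^{1/2}$ for every continuous local martingale $M$ with $M_0=0$.
\item (Compensation.) The integrals of a nonnegative predictable function against $\Pi$ and against $\d s\,\d\theta\,m(\d y)$ have the same expectation.
\end{itemize}

For a Borel function $g\ge0$ and a predictable $H_s(\theta)\ge0$, define the predictable process
\[
(g\star H)_t:=L\int_{(0,t)}g(t-s)\,|b(y)|\,H_s(\theta)\,\d\Pi .
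\]
Integrating first in $t$ and then compensating gives, for every $\rho\ge0$,
\begin{equation}\label{eq:fubini}
\E\int_0^Te^{-\rho t}(g\star H)_t\,\d t\le L\bar b\Big(\int_0^Te^{-\rho r}g(r)\,\d r\Big)\,\E\int_0^Te^{-\rho s}\int_0^\infty H_s(\theta)\,\d\theta\,\d s .
\end{equation}
When $H_s(\theta)=\one_{\theta\le\lambda_s}$ for a predictable $\lambda\ge0$, we write $g\star\lambda$. The integral in $\theta$ is then $\lambda_s$.

\begin{Lemma}\label{lem:envelope}
Let Assumption \ref{ass} hold, and let $h:[0,T]\to[0,\infty]$ be Borel and integrable. There is a predictable process $\Lambda$, with values in $[0,\infty]$, such that
\[
\Lambda=c+h\star\Lambda\qquad\text{and}\qquad\E\int_0^T\Lambda_t\,\d t<\infty .
\]
\end{Lemma}
\begin{proof}
See Section \ref{sec:pf-envelope}.
\end{proof}

We call \emph{candidates} the points of $\Pi$ with $\theta\le\Lambda_s$. By compensation, they are almost surely finite in number, and
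\begin{equation}\label{eq:V}
V:=\int_{(0,T]}|y|\,\one_{\theta\le\Lambda_s}\,\d\Pi\qquad\text{satisfies}\qquad\E V<\infty .
\end{equation}

\begin{Proposition}\label{prop:existence}
Under Assumption \ref{ass}, equation \eqref{eq:SDE} has a unique solution for every kernel $\phi$. If $|\phi|\le h$, then $\lambda\le\Lambda$, so every accepted point is a candidate.
\end{Proposition}
\begin{proof}
See Section \ref{sec:pf-existence}.
\end{proof}

\section{Continuity with respect to the kernel}\label{sec:continuity}

Let $(X,\lambda)$ and $(\tilde X,\tilde\lambda)$ solve \eqref{eq:SDE} with kernels $\phi$ and $\tilde\phi$, and with the same $x_0$, $W$ and $\Pi$. Take any integrable $h\ge\max(|\phi|,|\tilde\phi|)$, and let $V$ be given by \eqref{eq:V}. Let $A$ be the event that some point is accepted by exactly one of the two solutions.

\subsection{Integrable kernels}

We first bound the probability of a disagreement, and then its effect.

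\begin{Proposition}\label{prop:coupling}
Under Assumption \ref{ass}, we have $X=\tilde X$ on $[0,T]$ almost surely outside $A$, and
\[
\PP(A)\le2L\bar b\,\|\phi-\tilde\phi\|_1\,\E\int_0^T\lambda_t\,\d t .
\]
\end{Proposition}
\begin{proof}
See Section \ref{sec:pf-coupling}.
\end{proof}

At every time, the jump parts of $X$ and $\tilde X$ differ by at most
\[
J:=\int_{(0,T]}|y|\,\big|\gamma(s,X_{s-})\one_{\theta\le\lambda_s}-\gamma(s,\tilde X_{s-})\one_{\theta\le\tilde\lambda_s}\big|\,\d\Pi .
\]

\begin{Theorem}\label{thm:continuity}
Under Assumption \ref{ass}, with $C_0:=2K+C_D^2K^2$,
\[
\E\Big[\sup_{t\le T}|X_t-\tilde X_t|\Big]\le2e^{C_0T}\,\E J\le4\|\gamma\|_\infty e^{C_0T}\,\E[V\one_A].
\]
\end{Theorem}
\begin{proof}
See Section \ref{sec:pf-continuity}.
\end{proof}

\subsection{Stable kernels}

Restoring two of the hypotheses of \cite{KT} gives the quantitative estimate \cite[Theorem 2.4]{KT}.

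\begin{Theorem}\label{thm:rate}
Let Assumption \ref{ass} hold, and suppose that $L\bar b\max(\|\phi\|_1,\|\tilde\phi\|_1)\le\kappa<1$. Suppose also that either $\psi$ is bounded, or $\gamma$ and $\nu$ are independent of $x$. Then
\[
\E\Big[\sup_{t\le T}|X_t-\tilde X_t|\Big]\le C_1e^{C_2T}\|\phi-\tilde\phi\|_1 .
\]
The constants depend only on $\kappa$, on $K,L,c,\bar b,\E|Y|,\|\gamma\|_\infty$ and, in the first case, on $\|\psi\|_\infty$.
\end{Theorem}
\begin{proof}
See Appendix \ref{sec:rate}.
\end{proof}

\section{The Markov approximation}\label{sec:main}

Fix $\beta>0$. Let $(\tilde X,\tilde\lambda)$ be the solution for a kernel of the form
\begin{equation}\label{eq:exp}
\tilde\phi(t)=\sum_{k=1}^n\eta_ke^{-k\beta t},\qquad\eta_1,\dots,\eta_n\in\R,
\end{equation}
and put $\xi^k_t:=\int_{(0,t]}e^{-k\beta(t-s)}b(y)\nu(s,\tilde X_{s-})\one_{\theta\le\tilde\lambda_s}\,\d\Pi$. Then $Z:=(\tilde X,\xi^1,\dots,\xi^n)$ satisfies
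\begin{equation}\label{eq:markov}
\begin{cases}
\displaystyle\tilde X_t=x_0+\int_0^t\mu(s,\tilde X_s)\,\d s+\int_0^t\sigma(s,\tilde X_s)\,\d W_s+\int_{(0,t]}y\,\gamma(s,\tilde X_{s-})\one_{\theta\le\tilde\lambda_s}\,\d\Pi,\\[3mm]
\displaystyle\xi^k_t=-k\beta\int_0^t\xi^k_s\,\d s+\int_{(0,t]}b(y)\,\nu(s,\tilde X_{s-})\one_{\theta\le\tilde\lambda_s}\,\d\Pi,\qquad1\le k\le n,\\[3mm]
\tilde\lambda_t=\lambda_\infty(t,\tilde X_{t-})+\psi\big(\sum_{k=1}^n\eta_k\xi^k_{t-}\big).
\end{cases}
\end{equation}
This is system (3.3) of \cite{KT}, written with right-continuous $\xi^k$.

When the coefficients are deterministic, $Z$ is Markov. Indeed, its path after a time $r$ is obtained from $Z_r$ by repeating one operation finitely many times: solve the equations without jumps until the first point of $\Pi$ below the resulting intensity, then make the prescribed jump. So this path is a measurable function of $Z_r$, the increments of $W$ after $r$, and the points of $\Pi$ after $r$. This noise is independent of $\mathcal F_r$, which gives the Markov property.

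\begin{Theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $(X,\lambda)$ solve \eqref{eq:SDE} with a kernel $\phi$. For every $\varepsilon>0$, there are $n$, $\eta_1,\dots,\eta_n$ and a solution $(\tilde X,\xi^1,\dots,\xi^n)$ of \eqref{eq:markov} such that
\[
\E\Big[\sup_{t\le T}|X_t-\tilde X_t|\Big]\le\varepsilon
\qquad\text{and}\qquad
\PP\big(X=\tilde X\text{ on }[0,T]\big)\ge1-\varepsilon .
\]
For deterministic coefficients, this solution is an $(n+1)$-dimensional Markov process.
\end{Theorem}

\begin{proof}
The kernels \eqref{eq:exp} are dense in $L^1([0,T])$. Indeed, if $f$ is continuous, Weierstrass' theorem approximates $e^{\beta t}f(t)$ uniformly on $[0,T]$ by polynomials in $e^{-\beta t}$. Choose kernels $\phi_j$ of the form \eqref{eq:exp} with $\|\phi_j-\phi\|_1\le2^{-j}$. The integrable function
\[
h:=|\phi|+\sum_{j\ge1}|\phi_j-\phi|
\]
dominates $|\phi|$ and every $|\phi_j|$, so the same variable $V$ serves for all $j$.

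Let $X^j$ be the solution for $\phi_j$, and let $A_j$ be the event of disagreement with $X$. By Proposition \ref{prop:coupling}, $X^j=X$ outside $A_j$ and $\PP(A_j)\to0$. Since $V$ is integrable, Theorem \ref{thm:continuity} gives
\[
\E\Big[\sup_{t\le T}|X_t-X^j_t|\Big]\le4\|\gamma\|_\infty e^{C_0T}\,\E[V\one_{A_j}]\longrightarrow0 .
\]
Take $\tilde X=X^j$ with $j$ large.
\end{proof}

\begin{Remark}
Theorem \ref{thm:main} contains \cite[Theorem 3.1]{KT}. Deterministic coefficients are implicit in the Markov assertion there. For example, if $\mu(t,x)=W_t$ and $\sigma=\gamma=\nu=0$, then $Z_t=(x_0+\int_0^tW_s\,\d s,0,\dots,0)$, which is not Markov.
\end{Remark}

\begin{Remark}
As in \cite{KT}, we have written the results for one component. With $d$ components, a point of the $i$-th Poisson measure $\Pi^i$ is accepted when $\theta\le\lambda^i_s$. Read $|\phi|$ as the largest absolute value of an entry of the matrix kernel, and build a single $\Lambda$ from $\sum_i\Pi^i$. In Section \ref{sec:pf-coupling}, define $G$ by summing over all accepted points, and use one band around each $\lambda^i$. The proofs are otherwise the same, up to dimensional constants. Approximating $\phi$ entrywise gives a system of dimension $d(n+1)$.
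\end{Remark}

\begin{Remark}
The convergence is uniform over predictable controls in the coefficients, provided that $K$, $c$, a bound on $\gamma$ and the bound $|\nu|\le1$ can be taken common to all controls. Indeed, $\Lambda$ and $V$ then do not depend on the control. Neither does the bound $\PP(A_j)\le2^{1-j}L\bar b\,\E\int_0^T\Lambda_t\,\d t$.
\end{Remark}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:envelope}}\label{sec:pf-envelope}

Set $\Lambda^0:=0$ and $\Lambda^{k+1}:=c+h\star\Lambda^k$. By induction these predictable processes increase with $k$. Let $\Lambda$ be their limit. By dominated convergence, we can choose $\rho$ with $L\bar b\int_0^Te^{-\rho r}h(r)\,\d r\le\frac12$. By \eqref{eq:fubini}, the numbers $a_k:=\E\int_0^Te^{-\rho t}\Lambda^k_t\,\d t$ satisfy $a_{k+1}\le cT+a_k/2$. Hence $a_k\le2cT$ for all $k$, and $\E\int_0^T\Lambda_t\,\d t\le2cTe^{\rho T}$.

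In particular, almost surely only finitely many points lie below $\Lambda$. The increasing sets of points below $\Lambda^k$ are therefore eventually constant. So $\Lambda^k=\Lambda$ for all large $k$, and $\Lambda=c+h\star\Lambda$. \qed

\subsection{Proof of Proposition \ref{prop:existence}}\label{sec:pf-existence}

Let $h\ge|\phi|$ be integrable. The candidates occur at distinct stopping times, and we visit them in order. Between candidates, solve the equation for $X$ without jumps. At all times, define $\lambda$ by the second line of \eqref{eq:SDE}, summing over the candidates accepted so far. At a candidate $(s,\theta,y)$, accept it and add $y\gamma(s,X_{s-})$ to $X$ if $\theta\le\lambda_s$.

Since $\psi(x)\le\psi(0)+L|x|$ and $|\nu|\le1$,
\begin{equation}\label{eq:domination}
\lambda_t\le c+(h\star\Lambda)_t=\Lambda_t\quad\text{whenever all points accepted before $t$ are candidates.}
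\end{equation}
Thus our $\lambda$ stays below $\Lambda$. No point below $\lambda$ has been overlooked, and $(X,\lambda)$ solves \eqref{eq:SDE}.

Conversely, take any solution. Applying \eqref{eq:domination} at its successive accepted points shows that they are all candidates. By pathwise uniqueness between candidates, it is the solution just constructed. \qed

\subsection{Proof of Proposition \ref{prop:coupling}}\label{sec:pf-coupling}

In the construction above, $X$ and $\tilde X$ coincide as long as they accept the same candidates. In particular they coincide on $[0,T]$ outside $A$.

On $A$, let $(t,\theta,y)$ be the first point accepted by exactly one solution. The intensities $\lambda_t$ and $\tilde\lambda_t$ are computed from the same past path and the same accepted points, so
\[
|\lambda_t-\tilde\lambda_t|\le G_t,\qquad\text{where }G:=|\phi-\tilde\phi|\star\lambda .
\]
As $\theta$ lies between $\lambda_t$ and $\tilde\lambda_t$, this point belongs to the predictable band $\{(s,\theta,y):|\theta-\lambda_s|\le G_s\}$. Compensation and \eqref{eq:fubini} with $\rho=0$ give
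\[
\PP(A)\le\E\int_{(0,T]}\one_{|\theta-\lambda_s|\le G_s}\,\d\Pi\le2\,\E\int_0^TG_s\,\d s\le2L\bar b\,\|\phi-\tilde\phi\|_1\,\E\int_0^T\lambda_s\,\d s ,
\]
as claimed. \qed

\subsection{Proof of Theorem \ref{thm:continuity}}\label{sec:pf-continuity}

Only candidates contribute to $J$, and $J=0$ outside $A$. Hence $J\le2\|\gamma\|_\infty V\one_A$. This proves the second inequality and shows that $J$ is integrable.

Let $U$ be the sum of the drift and Brownian terms of $X-\tilde X$. It is continuous, and $|X-\tilde X|\le|U|+J$. Let $\zeta$ be the first time at which $|U|$ reaches a level $R$, and put
\[
S_t:=\sup_{s\le t\wedge\zeta}|X_s-\tilde X_s|\le R+J,\qquad I_t:=\int_0^tS_s\,\d s .
\]
Up to time $t\wedge\zeta$, the drift term is at most $KI_t$ in absolute value, and the Brownian term has quadratic variation at most $K^2S_tI_t$. By Davis' inequality and $uv\le(u^2+v^2)/2$,
\[
\E S_t\le\E J+K\,\E I_t+C_DK\,\E\sqrt{S_tI_t}\le\E J+\tfrac12C_0\,\E I_t+\tfrac12\E S_t .
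\]
Since $\E S_t\le R+\E J<\infty$, we obtain $\E S_t\le2\,\E J+C_0\int_0^t\E S_s\,\d s$. Gr\"onwall's lemma gives $\E S_T\le2e^{C_0T}\E J$. Let $R\to\infty$ and use monotone convergence. \qed

\appendix
\section{Proof of the linear bound}\label{sec:rate}

We prove Theorem \ref{thm:rate}, using \eqref{eq:fubini} with $\rho=0$ throughout. The quantities
\[
\ell:=\E\int_0^T\lambda_t\,\d t,\qquad u:=\E\int_0^T|\lambda_t-\tilde\lambda_t|\,\d t,\qquad p:=2L\bar b\,\ell\,\|\phi-\tilde\phi\|_1
\]
are finite by Proposition \ref{prop:existence}, and $\PP(A)\le p$ by Proposition \ref{prop:coupling}. From $\lambda\le c+|\phi|\star\lambda$ we get $\ell\le cT/(1-\kappa)$.

Put $B:=0$ if $\gamma$ and $\nu$ are independent of $x$, and $B:=c+\|\psi\|_\infty$ otherwise. In both cases, for $f\in\{\gamma,\nu\}$, we have $|f(s,X_{s-})-f(s,\tilde X_{s-})|\,\lambda_s\le2B\|f\|_\infty\one_A$. Therefore
\[
H^f_s(\theta):=\big|f(s,X_{s-})\one_{\theta\le\lambda_s}-f(s,\tilde X_{s-})\one_{\theta\le\tilde\lambda_s}\big|
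\quad\text{satisfies}\quad
\E\int_0^T\!\!\int_0^\infty H^f_s(\theta)\,\d\theta\,\d s\le\|f\|_\infty\,w,
\]
where $w:=u+2BTp$. Subtracting the two intensities gives
\[
|\lambda-\tilde\lambda|\le c\,\one_A+|\phi-\tilde\phi|\star\lambda+|\tilde\phi|\star H^\nu .
\]
After integration, $u\le cTp+p/2+\kappa w$, that is, $(1-\kappa)w\le\big(\frac12+(c+2B)T\big)p$. By compensation, $\E J\le\E|Y|\,\|\gamma\|_\infty w$. Theorem \ref{thm:continuity} now yields
\[
\E\Big[\sup_{t\le T}|X_t-\tilde X_t|\Big]\le\frac{2cL\bar b\,\E|Y|\,\|\gamma\|_\infty}{(1-\kappa)^2}\;T\big(1+2(c+2B)T\big)\,e^{C_0T}\,\|\phi-\tilde\phi\|_1 .
\]
This is the required bound, with $C_2=C_0+1$. \qed

\end{document}
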